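# SECOND-ORDER EQUIVALENCE THEOREM FOR LOCAL OPTIMA IN SPACE OF MEASURES AND OPTIMAL DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general Kiefer-Wolfowitz theorem of Molchanov and Zuyev gives a necessary condition for a regular constrained optimum, whose sufficiency rests on convexity. We consider problems with finitely many constraints that are twice differentiable at the candidate measure and have gradients of integral form. For these we strengthen the theorem to a necessary and sufficient condition for optimality with quadratic growth in a total variation neighbourhood, and find the exact growth constant. No convexity is assumed, and a version that includes the constraint violation holds without regularity. If the problem depends on finitely many moments, the condition is positivity of the second variation on a cone which can be larger than the classical critical cone. For finitely supported designs in $C^4$ models on compact spaces that are polyhedral near the support, we obtain explicit criteria in both the total variation and the weak topology. They allow degenerate minima of the sensitivity function.

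## 1. Introduction

Suppose that observations follow the regression model

$$y_i=\sum_{j=1}^k\beta_jf_j(x_i)+\varepsilon_i,\quad i=1,\dots,n,$$

with uncorrelated centred errors of equal variance and points $x_i$ chosen from a *design space* $X$. An approximate design is a measure $\nu$ on $X$. Its quality is judged by a functional $\Psi(\nu)$, usually a function of the *information matrix* $M(\nu)=\int f(x)^\top f(x)\,\nu(\mathrm dx)$, where $f=(f_1,\dots,f_k)$. Restrictions on the mass, cost or variance of the design lead to the problem

$$\Psi(\nu)\to\inf,\qquad \nu\in\mathbb M,\qquad \begin{cases}H_i(\nu)=0,& i=1,\dots,m,\\ H_j(\nu)\le0,& j=m+1,\dots,l,\end{cases}\tag{1.1}$$

on the cone $\mathbb M$ of finite non-negative measures.

Molchanov and Zuyev [15] (Ths. 3.1 and 3.2), building on [14], extended the Kiefer-Wolfowitz theorem [10, 11] to (1.1). Let $\mu$ be a local minimum in the total variation norm that satisfies Robinson's regularity condition, and let $\Psi$ and $H_j$ have gradient functions $d_\Psi$ and $h_j$ at $\mu$. Then

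$$\begin{cases}d_\Psi(x,\mu)=\sum_j u_jh_j(x)&\mu\text{-almost everywhere},\\ d_\Psi(x,\mu)\ge\sum_j u_jh_j(x)&\text{for all }x\in X,\end{cases}\tag{1.2}$$

for some $u$ with $u_j\le0$ and $u_jH_j(\mu)=0$ for $j>m$.

The converse relies on convexity of both the criterion and the constraints. The later constrained equivalence theorems of Gao *et al.* [6] and Schmid *et al.* [18] also concern convex problems. Yet prescribing the variance of a design already destroys convexity. In Example 4.1 a regular design for the $D$-criterion satisfies (1.2), has positive second variation on the classical critical cone, and is locally optimal on every finite grid containing its support. Still it is not a local optimum on $X$.

Second-order conditions in Banach spaces are surveyed in [2], and an abstract criterion for quadratic growth by means of a curvature functional appears in [3]. Necessary conditions for extrema of polynomials of probability measures are given in [4]. Closest to our work is that of Wachsmuth and Walter [19], who characterise quadratic growth in the bounded Lipschitz norm for a smooth loss penalised by the Radon norm. They need less smoothness than we do in Section 4. However, they treat neither functional constraints nor total variation neighbourhoods, and growth in their norm fails at degenerate minima such as those of Example 4.2.

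We assume that the problem is twice differentiable at $\mu$ and determine what has to be added to (1.2) to characterise local optimality with quadratic growth. Theorem 3.1 does so for an arbitrary measure on an arbitrary measurable space, with no convexity, strict complementarity or uniqueness of multipliers. The decisive perturbations are those whose first-order infeasibility or loss, *multiplied by their total variation*, tends to zero. For functions of finitely many moments they produce a finite-dimensional cone, and no curvature term appears (Theorem 3.2). For finitely supported designs, under the smoothness and geometric assumptions of Section 4, it suffices to add finitely many atoms and to split the existing ones along parabolas (Theorem 4.1). The same perturbations settle the question in the weak topology. All these results concern local, not global, optimality.

Several tools are borrowed. Merging the goal function and the constraints into a maximum goes back to [9, 12], and the resulting notion of growth is the essential local minimum of second order studied in [1]. Brouwer's theorem is used to restore equality constraints as in Halkin [8]. The pseudodistance (4.1) comes from the work of Gassiat and van Handel on mixtures [7]. Second-order differential operators occur as directions in the space of measures in [7, 17], and splitting of atoms is used as a descent step in [13].

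Section 2 derives a formula for the growth constant. Section 3 turns it into an equivalence theorem and specialises it to information matrices. Designs with finite support are the subject of Section 4.

## 2. Second-order conditions in the space of signed measures

Let $X$ be a measurable space and $\widetilde{\mathbb M}$ the space of finite signed measures with the total variation norm $\|\cdot\|$. Fix a feasible measure $\mu$. Inactive constraints are taken to be continuous in the topology under consideration and are omitted. Thus the map

$$\Phi=(\Psi-\Psi(\mu),H_1,\dots,H_l)$$

vanishes at $\mu$. Its coordinates are numbered from $0$ to $l$, and $e_0,\dots,e_l$ is the standard basis of $\mathbb R^{l+1}$. The following assumption is in force throughout.

**(A)** There are a Banach space $(\mathbb E,|\cdot|)$, a bounded linear map $G:\widetilde{\mathbb M}\to\mathbb E$ and a continuous map $F$ on a neighbourhood of $0\in\mathbb E$ such that $\Phi(\nu)=F(G(\nu-\mu))$ whenever $\nu\in\mathbb M$ and the right-hand side is defined. Furthermore,

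$$F(w)=Aw+Q(w)+o(|w|^2),\qquad AG\eta=\int h\,\mathrm d\eta,\tag{2.1}$$

where $A$ is bounded and linear, $Q$ is a continuous quadratic map, and $h=(d_\Psi(\cdot,\mu),h_1,\dots,h_l)$ is bounded and measurable.

With $G$ the identity, (A) covers every problem of [15] (Th. 3.1) that is twice Fréchet differentiable at $\mu$. In design problems it is natural to let $G$ list the moments on which the problem depends. Growth will be measured by $|G(\nu-\mu)|$.

Put $K=(-\infty,0]\times\{0\}^m\times(-\infty,0]^{l-m}$. For $\lambda\in\mathbb R^{l+1}$ call $\varphi_\lambda=\lambda\cdot h$ the *sensitivity function*, and introduce the closed convex cone of multipliers

$$\Lambda=\{\lambda:\ \lambda_j\ge0\text{ for }j=0\text{ and }j>m,\quad \varphi_\lambda\ge0\text{ on }X,\quad \varphi_\lambda=0\ \ \mu\text{-a.e.}\}.$$

Condition (1.2) says that $(1,-u)\in\Lambda$. Let $\mathcal R$ be the cone of all $\eta\in\widetilde{\mathbb M}$ for which

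$$\langle\eta\rangle=\inf\{c\ge0:\ \eta\ge-c\mu\}$$

is finite, and let $D=\{\int h\,\mathrm d\eta:\eta\in\mathcal R\}$. Testing with Dirac measures and with $-\mu$ shows that $\Lambda$ consists exactly of the linear forms that are non-negative on $D-K$.

The measure $\mu$ is *regular* if $\lambda_0>0$ for every non-zero $\lambda\in\Lambda$. By separation in $\mathbb R^l$, this is Robinson's condition used in [15]. We treat two cases together.

* In the *regular case*, $\mu$ is assumed regular and $U=\{\lambda:\lambda_0=1,\ \lambda_j\ge0\text{ for }j>m\}$.
* In the *general case*, $\mu$ is arbitrary and $U$ is the convex hull of $e_0,\pm e_1,\dots,\pm e_m,e_{m+1},\dots,e_l$.

In both cases $\Lambda_U=\Lambda\cap U$ is compact. Put $v(\xi)=\sup_{\lambda\in U}\lambda\cdot\xi$. In the regular case $v(\Phi(\nu))$ equals $\Psi(\nu)-\Psi(\mu)$ for feasible $\nu$ and $+\infty$ otherwise. In the general case it is the largest of the numbers $\Psi(\nu)-\Psi(\mu)$, $|H_i(\nu)|$ for $i\le m$, and $H_j(\nu)$ for $j>m$. The *growth constant* is

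$$\gamma=\sup\{c\in\mathbb R:\ v(\Phi(\nu))\ge c\,|G(\nu-\mu)|^2\text{ for all }\nu\in\mathbb M\text{ near }\mu\},\tag{2.2}$$

where nearness refers to the total variation norm. At a local minimum $\gamma\ge0$. As usual, $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. The letter $C$ denotes constants that may change from line to line.

Write $r(\eta)=\operatorname{dist}(\int h\,\mathrm d\eta,K)$, and note that

$$0\le\int\varphi_\lambda\,\mathrm d\eta\le|\lambda|\,r(\eta),\qquad\lambda\in\Lambda,\ \eta\in\mathcal R.\tag{2.3}$$

**Definition 2.1.** A sequence $\eta_n\in\mathcal R$ is *critical* if $|G\eta_n|=1$, $\|\eta_n\|\,r(\eta_n)\to0$, and $\langle\eta_n\rangle\,r(\eta_n)$ is bounded.

We first show how to correct a nearly feasible perturbation.

**Lemma 2.1.** *Let $\nu_n\in\mathbb M$, positive $t_n\to0$ and $\xi\in\mathbb R^{l+1}$ be such that $\nu_n\ge c_0\mu$ for some $c_0>0$, $|G(\nu_n-\mu)|=O(t_n)$, and*

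$$\operatorname{dist}(\Phi(\nu_n)-t_n^2\xi,K)=o(t_n^2).$$

*If $c>\lambda\cdot\xi$ for all $\lambda\in\Lambda_U$, then for large $n$ there exist $\nu_n'\in\mathbb M$ with $\|\nu_n'-\nu_n\|=O(t_n^2)$ and $v(\Phi(\nu_n'))\le ct_n^2$.*

*Proof.* Let $\zeta$ range over the convex hull of finitely many elements of $\mathcal R$. For large $n$ all the measures $\nu_n+t_n^2\zeta$ are non-negative. By (2.1), there are $k_n\in K$ such that, uniformly in $\zeta$,

$$\Phi(\nu_n+t_n^2\zeta)=k_n+t_n^2\Big(\xi+\int h\,\mathrm d\zeta+o(1)\Big).\tag{2.4}$$

In the general case $U$ is compact, and the minimax theorem [5] gives

$$\inf_{d\in D}v(\xi+d)=\sup_{\lambda\in U}\inf_{d\in D}\lambda\cdot(\xi+d)=\sup_{\lambda\in\Lambda_U}\lambda\cdot\xi<c.$$

Choose $\zeta\in\mathcal R$ with $v(\xi+\int h\,\mathrm d\zeta)<c$. As $v$ is sublinear, Lipschitz and non-positive on $K$, the claim follows from (2.4).

In the regular case every non-zero $\lambda\in\Lambda$ satisfies $\lambda\cdot(ce_0-\xi)>0$, so $ce_0-\xi$ is an interior point of $D-K$. Enclose it in the interior of a simplex with vertices in $D-K$, and interpolate between representations of the vertices. This yields affine maps $\zeta(b)\in\mathcal R$ and $k(b)\in K$ on a closed ball $B$ about the origin with

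$$\xi+\int h\,\mathrm d\zeta(b)=ce_0+k(b)+b.$$

For $\zeta=\zeta(b)$, denote the $o(1)$ term in (2.4) by $\varepsilon_n(b)$. It is continuous and tends to zero uniformly. By Brouwer's theorem, for large $n$ there is $b_n\in B$ with $b_n=-\varepsilon_n(b_n)$. Then $\Phi(\nu_n+t_n^2\zeta(b_n))\in ct_n^2e_0+K$, as required. □

**Theorem 2.1.** *Assume* (A), *in either of the two cases. If $\Lambda_U=\emptyset$, then $\gamma=-\infty$. Otherwise $\gamma=\Gamma$, where*

$$\Gamma=\inf_{(\eta_n)}\ \liminf_{n\to\infty}\ \max_{\lambda\in\Lambda_U}\Big[\lambda\cdot Q(G\eta_n)+\langle\eta_n\rangle\int\varphi_\lambda\,\mathrm d\eta_n\Big]\tag{2.5}$$

*and the infimum is over all critical sequences.*

*Proof.* If $\Lambda_U=\emptyset$, apply Lemma 2.1 with $\nu_n=\mu$, $\xi=0$ and $c=-1$. We get $v(\Phi(\nu_n'))\le-t_n^2$ while $|G(\nu_n'-\mu)|^2=O(t_n^4)$, so $\gamma=-\infty$. From now on $\Lambda_U\ne\emptyset$.

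Let $c>\gamma$. There are $\nu_n\to\mu$ with $v(\Phi(\nu_n))<ct_n^2$, where $t_n=|G(\nu_n-\mu)|$. Here $t_n>0$, since otherwise both sides vanish. For $\eta_n=(\nu_n-\mu)/t_n$,

$$\Phi(\nu_n)=t_n\int h\,\mathrm d\eta_n+t_n^2Q(G\eta_n)+o(t_n^2).\tag{2.6}$$

Since $\operatorname{dist}(\xi,K)\le C\max(v(\xi),0)$ and $\lambda\cdot\xi\le v(\xi)$ for $\lambda\in U$, it follows that

$$r(\eta_n)=O(t_n),\qquad \max_{\lambda\in\Lambda_U}\Big[\lambda\cdot Q(G\eta_n)+t_n^{-1}\int\varphi_\lambda\,\mathrm d\eta_n\Big]\le c+o(1).\tag{2.7}$$

Also $t_n\|\eta_n\|\to0$ and $\langle\eta_n\rangle\le t_n^{-1}$. Hence $(\eta_n)$ is critical and, by (2.3), $\Gamma\le c$. This proves $\Gamma\le\gamma$.

Conversely, take a critical sequence and write $r_n=r(\eta_n)$. Pass to a subsequence along which the maxima in (2.5) converge to their lower limit $\Gamma'$, while $Q(G\eta_n)\to\xi_0$ and $\langle\eta_n\rangle r_n\to\sigma$. Note that $\|\eta_n\|\ge1/\|G\|$.

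Suppose that $\sigma=0$. Put $a_n=\|\eta_n\|+\langle\eta_n\rangle$ and $t_n=(\sqrt{a_nr_n}+1/n)/a_n$. Then $t_na_n\to0$ and $r_n=o(t_n)$. By (2.6), Lemma 2.1 applies to $\nu_n=\mu+t_n\eta_n$ with $\xi=\xi_0$. The measures it provides satisfy $\nu_n'\to\mu$ and $|G(\nu_n'-\mu)|/t_n\to1$. Therefore $\gamma\le\max_{\Lambda_U}\lambda\cdot\xi_0=\Gamma'$.

Suppose that $\sigma>0$. Fix $\theta\in(0,1)$ and put $t_n=\theta/\langle\eta_n\rangle$. Then

$$t_n\|\eta_n\|\to0,\qquad r_n=O(t_n),\qquad \nu_n=\mu+t_n\eta_n\ge(1-\theta)\mu.$$

The vectors $b_n=t_n^{-1}\int h\,\mathrm d\eta_n$ stay at a bounded distance from $K$. Along a subsequence each coordinate converges in $[-\infty,\infty)$, and the set $J$ of indices with limit $-\infty$ contains none of $1,\dots,m$. Every $\lambda\in\Lambda$ vanishes on $J$, because $\lambda\cdot b_n\ge0$. Let $b$ be the vector of limits, with the coordinates in $J$ replaced by zero. Then $\operatorname{dist}(b_n-b,K)\to0$ and

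$$\lambda\cdot b=\theta^{-1}\lim_n\,\langle\eta_n\rangle\int\varphi_\lambda\,\mathrm d\eta_n,\qquad\lambda\in\Lambda.$$

Lemma 2.1 with $\xi=\xi_0+b$, together with (2.3), gives

$$\gamma\le\max_{\Lambda_U}\lambda\cdot(\xi_0+b)\le\Gamma'+(\theta^{-1}-1)\,\sigma\max_{\Lambda_U}|\lambda|.$$

It remains to let $\theta\uparrow1$. □

## 3. General equivalence theorem and examples

**Theorem 3.1.** *Let $\mu$ be feasible for* (1.1), *and assume* (A).

(i) *Let $\mu$ be regular, and compute $\Gamma$ in the regular case. If $\mu$ is a local minimum, then* (1.2) *holds for some $u$ and $\Gamma\ge0$. There exists $c>0$ such that*

$$\Psi(\nu)\ge\Psi(\mu)+c\,|G(\nu-\mu)|^2\quad\text{for all feasible }\nu\text{ near }\mu\tag{3.1}$$

*if and only if* (1.2) *holds for some $u$ and $\Gamma>0$. The supremum of such $c$ is then $\Gamma$.*

(ii) *Let $\mu$ be arbitrary, and compute $\Gamma$ in the general case. There exists $c>0$ such that*

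$$\max\Big\{\Psi(\nu)-\Psi(\mu),\ \max_{i\le m}|H_i(\nu)|,\ \max_{j>m}H_j(\nu)\Big\}\ge c\,|G(\nu-\mu)|^2$$

*for all $\nu\in\mathbb M$ near $\mu$ if and only if $\Lambda_U\neq\emptyset$ and $\Gamma>0$. In this event* (3.1) *holds.*

*Proof.* Everything except the last assertion is Theorem 2.1 read through (2.2). For the last assertion, let $\nu$ be feasible and near $\mu$. If $G(\nu-\mu)\ne0$, the maximum is positive and so equals $\Psi(\nu)-\Psi(\mu)$. If $G(\nu-\mu)=0$, then $\Psi(\nu)=\Psi(\mu)$. □

**Remark 3.1.** In the regular case, no sufficient condition for local optimality based on the expansion (2.1) can be weaker than that of Theorem 3.1. Indeed, if $\gamma\le0$, there are feasible $\nu_n\to\mu$ such that $t_n=|G(\nu_n-\mu)|$ strictly decreases to zero and $\Psi(\nu_n)-\Psi(\mu)<t_n^2/n$. Take a continuous function $\varepsilon$ with $\varepsilon(0)=0$ and $\varepsilon(t_n)=2/n$. Subtracting $\varepsilon(|w|)|w|^2$ from the goal function preserves (2.1) and destroys local optimality.

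For design criteria the second term in (2.5) disappears. Identify $L^1(\mu)$ with a subspace of $\widetilde{\mathbb M}$, put $\mathbb E_\mu=G(L^1(\mu))$, and define

$$\mathcal C=\{w\in\mathbb E:\ G\eta_n\to w\text{ and }\|\eta_n\|\,r(\eta_n)\to0\text{ for some }\eta_n\in\mathcal R\}.$$

This cone does not depend on $Q$, and a diagonal argument shows that it is closed. It contains the *classical critical cone* $\{G\eta:\eta\in\mathcal R,\ r(\eta)=0\}$.

**Theorem 3.2.** *Assume* (A) *and $\Lambda_U\ne\emptyset$. If $\mathbb E_\mu$ is finite-dimensional, then deleting the term $\langle\eta_n\rangle\int\varphi_\lambda\,\mathrm d\eta_n$ from* (2.5) *does not change $\Gamma$. If $\mathbb E$ itself is finite-dimensional, then*

$$\gamma=\inf_{w\in\mathcal C,\ |w|=1}\ \max_{\lambda\in\Lambda_U}\lambda\cdot Q(w).\tag{3.2}$$

*In the latter case, a regular $\mu$ satisfies* (3.1) *for some $c>0$ if and only if, for every non-zero $w\in\mathcal C$, some solution $u$ of* (1.2) *has $(1,-u)\cdot Q(w)>0$.*

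*Proof.* Bounded densities are dense in $L^1(\mu)$. Hence the finite-dimensional space $\mathbb E_\mu$ has a basis $G\zeta_1,\dots,G\zeta_p$, where the $\zeta_i$ have bounded densities with respect to $\mu$. For $\eta\in\mathcal R$ we have $\eta^-\ll\mu$, so $G\eta^-=\sum a_iG\zeta_i$ with $|a_i|\le C\|\eta\|$. The measure $\tilde\eta=\eta^+-\sum a_i\zeta_i$ satisfies

$$G\tilde\eta=G\eta,\qquad r(\tilde\eta)=r(\eta),\qquad\|\tilde\eta\|+\langle\tilde\eta\rangle\le C\|\eta\|.$$

Thus, if $|G\eta_n|=1$ and $\|\eta_n\|r(\eta_n)\to0$, then $(\tilde\eta_n)$ is critical. It has the same first term in (2.5), and its second term tends to zero uniformly in $\lambda$ by (2.3). Since the second term is always non-negative, the first claim follows. The others follow from Theorem 2.1 and compactness of the unit sphere of $\mathbb E$. □

Theorem 3.2 applies if $f$ is bounded, $\Psi=\Psi_0(M)$, the constraints depend on finitely many integrals of bounded functions, and all the outer functions are twice differentiable. If $W$ is the increment of the information matrix, the zeroth coordinate of $Q$ is $\frac12D^2\Psi_0[W,W]$. For $\Psi_0=-\log\det$ it equals $\frac12\operatorname{tr}\big((M(\mu)^{-1}W)^2\big)$.

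**Example 3.1.** *(When reweighting suffices)* Let $\mathbb E$ be finite-dimensional and $G\eta=\int g\,\mathrm d\eta$. Suppose that $\operatorname{dist}(g(x),\mathbb E_\mu)^2\le C\varphi_\lambda(x)$ on $X$ for some $\lambda\in\Lambda$. By the Cauchy-Schwarz inequality and (2.3),

$$\operatorname{dist}(G\eta,\mathbb E_\mu)\le\int\operatorname{dist}(g,\mathbb E_\mu)\,\mathrm d\eta^+\le C\sqrt{\|\eta\|\,r(\eta)},\qquad\eta\in\mathcal R.$$

Hence $\mathcal C=\{w\in\mathbb E_\mu:Aw\in K\}$, and only changes of the weights of $\mu$ need be examined. The support of $\mu$ may be infinite here.

**Example 3.2.** *(The second term cannot be deleted in general)* Let $X=\mathbb Z\setminus\{0\}$ and $\mu=\sum_{n\ge1}2^{-n}\delta_n$, and let $G$ be the inclusion of $\ell^1$ into $\ell^2$. Write $a_n=\nu\{-n\}$ and $b_n=\nu\{n,-n\}-2^{-n}$. Without constraints, consider

$$\Psi(\nu)=\sum_{n\ge1}\big(\theta\,2^{-n}a_n+b_n^2-\tfrac12a_n^2\big).$$

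Neither $Q$ nor the critical sequences depend on $\theta>0$. The bound $a_n\le2^{-n}+|b_n|$ implies $a_n^2\le2\cdot2^{-n}a_n+b_n^2$. For $\theta=2$ the $n$th summand is therefore at least $\frac12\max(a_n^2,b_n^2)$, so $\gamma>0$. For $\theta=\frac14$, moving the atom at $n$ to $-n$ makes $\Psi$ negative, so $\mu$ is not a local minimum.

## 4. Designs with finite support

We now replace critical sequences by explicit finite perturbations. In addition to (A), assume the following.

**(B)** The space $X$ is compact metric, and $\mu=\sum_{i=1}^I\mu_i\delta_{x_i}$ with $\mu_i>0$. The points $x_i$ have disjoint closed neighbourhoods $V_i$. Each $V_i$ is identified by a homeomorphism with $\{x\in T_i:|x|\le1\}$, where $T_i\subset\mathbb R^{d_i}$ is a polyhedral convex cone and $x_i$ corresponds to $0$. Finally, $G\eta=\int g\,\mathrm d\eta$, where $g:X\to\mathbb E$ is continuous and on each $V_i$ is the restriction of a $C^4$ map.

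Intervals, polytopes, balls and spheres are admissible design spaces. Put $V_0=X\setminus\bigcup_{i\ge1}V_i$ and, following [7],

$$\Delta(\nu)=\nu(V_0)+\sum_{i=1}^I\Big(|\nu(V_i)-\mu_i|+\Big|\int_{V_i}x\,\mathrm d\nu\Big|+\int_{V_i}|x|^2\,\mathrm d\nu\Big).\tag{4.1}$$

By Taylor's formula $|G(\nu-\mu)|\le C\Delta(\nu)$. We also require

$$\Delta(\nu)\le C\,|G(\nu-\mu)|,\qquad\nu\in\mathbb M.\tag{4.2}$$

This means that growth is measured by $\Delta$, and it places no restriction on the problem. Indeed, take cut-off functions $0\le\chi_i\le1$, smooth on $V_i$, equal to $1$ near $x_i$ and supported in the interior of $V_i$. Append to $g$ the coordinates $\chi_i$, $\chi_ix$ and $1-\sum_i\chi_i(1-|x|^2)$, and let $F$ ignore them. The last coordinate dominates $\mathbf 1_{V_0}+\sum_i|x|^2\mathbf 1_{V_i}$, as well as a positive multiple of $|\chi_i-\mathbf 1_{V_i}|$. This gives (4.2).

Let $\gamma_{\mathrm w}$ be defined by (2.2) with weak neighbourhoods in place of total variation ones. Weak convergence of measures on a compact space implies norm convergence of the integrals of a continuous $\mathbb E$-valued function, since such a function is a uniform limit of continuous functions with finite-dimensional range.

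Write $S_i=T_i\cap(-T_i)$.

**Definition 4.1.** A *splitting* of $\mu$ consists of a finitely supported $\zeta\in\mathcal R$ and, for each $i$, finitely many triples $(\pi,z,y)\in(0,\infty)\times S_i\times T_i$ attached to $x_i$, whose weights $\pi$ sum to less than $\mu_i$.

For small $t>0$ a splitting defines the design

$$\mu_t=\mu+t\zeta+\sum\pi\Big(\tfrac12\delta_{ty+\sqrt t\,z}+\tfrac12\delta_{ty-\sqrt t\,z}-\delta_0\Big).$$

The sum is over all triples, each read in the coordinates of its own $V_i$. Derivatives below are taken at the corresponding support point. If $\psi$ is continuous on $X$ and of class $C^4$ on each $V_i$, then

$$\int\psi\,\mathrm d(\mu_t-\mu)=t\,L\psi+t^2R\psi+o(t^2),\tag{4.3}$$

where

$$L\psi=\int\psi\,\mathrm d\zeta+\sum\pi\big(\psi'[y]+\tfrac12\psi''[z,z]\big),\qquad R\psi=\sum\pi\,q_\psi(z,y),$$

$$q_\psi(z,y)=\tfrac12\psi''[y,y]+\tfrac12\psi'''[z,z,y]+\tfrac1{24}\psi^{(4)}[z,z,z,z].$$

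Call the splitting *critical* if $Lh\in K$, and *flat* if in addition $R\varphi_\lambda=0$ for all $\lambda\in\Lambda$.

Two rescalings will be used. Replacing $\zeta,z,y$ by $a\zeta,\sqrt a\,z,ay$ multiplies $L$ by $a$ and $R$ by $a^2$. The substitution

$$(\pi,z,y)\mapsto(a\pi,\ z/\sqrt a,\ y/a)\tag{4.4}$$

preserves the contribution of a triple to $L$ and divides its contribution to $R$ by $a$.

**Theorem 4.1.** *Assume* (A), (B), (4.2) *and $\Lambda_U\neq\emptyset$, in either the regular or the general case. Then*

$$\gamma_{\mathrm w}=\inf\Big\{\max_{\lambda\in\Lambda_U}\big[\lambda\cdot Q(Lg)+R\varphi_\lambda\big]:\ \text{critical splittings with }|Lg|=1\Big\},$$

$$\gamma=\inf\Big\{\max_{\lambda\in\Lambda_U}\lambda\cdot Q(Lg):\ \text{flat splittings with }|Lg|=1\Big\}.$$

Nothing is assumed about the zero sets or the Hessians of the functions $\varphi_\lambda$.

The proof needs a local estimate. Take $\lambda^*$ in the relative interior of $\Lambda$ and put $\varphi=\varphi_{\lambda^*}$. For each $\lambda\in\Lambda$ there is $C_\lambda>0$ with $C_\lambda\lambda^*-\lambda\in\Lambda$, so that $0\le\varphi_\lambda\le C_\lambda\varphi$. Fix a support point and drop its index. Since $\varphi\ge0=\varphi(0)$, we have $\varphi'\ge0$ on $T$, and $\varphi''$ is positive semidefinite on $S$. Hence

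$$N=\{z\in S:\varphi''[z,z]=0\}$$

is a linear subspace. Decompose $x\in T$ orthogonally as $x=x^N+x^\perp$, where $x^N\in N$ and $x^\perp\in T\cap N^\perp$. Put $\omega(x)=|x^N|^2+|x^\perp|$. Summing the inequalities that define $T$, we obtain a linear form $\ell$ that vanishes on $S$ and is positive on $T\setminus S$.

**Lemma 4.1.** (a) *Let $\psi=\varphi_\lambda$ with $\lambda\in\Lambda$. As $s\downarrow0$, uniformly over bounded $z\in N$ and $y\in T$,*

$$\psi(sz+s^2y)\ge\tfrac12s^2\psi'[y]+s^4q_\psi(z,y)+o(s^4),$$

*where $\psi'[y]\ge0$. If $\varphi'[y]=0$, then $0\le q_\psi(z,y)\le C_\lambda q_\varphi(z,y)$.*

(b) *On $V$ we have $\omega(x)\le C\big(\ell(x)+|x|^2+\sqrt{\varphi(x)}\big)$.*

*Proof.* (a) For $z\in N$ the bounds $0\le\psi\le C_\lambda\varphi$ give $\psi'[z]=\psi''[z,z]=0$. Non-negativity of $\psi$ along the line through $z$ then gives $\psi'''[z,z,z]=0$. Thus, for $s$ of either sign,

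$$0\le\psi(sz+s^2y)=s^2\psi'[y]+s^3\psi''[z,y]+s^4q_\psi(z,y)+o(s^4).$$

Consequently $\psi'[y]\ge0$, and $\psi'[y]=0$ implies $\psi''[z,y]=0$ and $q_\psi(z,y)\ge0$. Writing $y$ as a non-negative combination of the finitely many generators of $T$, we obtain $|\psi''[z,y]|\le C|z|\,\psi'[y]$. The cubic term is therefore absorbed by half of the quadratic one. If $\varphi'[y]=0$, the first derivatives of both $\psi$ and $C_\lambda\varphi-\psi$ vanish in direction $y$. Applying the above to these two functions gives the bounds on $q_\psi$.

(b) Otherwise there are non-zero points $x^{(n)}$ at which the expression in brackets is $o(\omega(x^{(n)}))$. Necessarily $x^{(n)}\to0$. Write $x^{(n)}=s_nz_n+s_n^2y_n$ with $s_n^2=\omega(x^{(n)})$, $z_n\in N$ and $y_n\in T\cap N^\perp$, so that $|z_n|^2+|y_n|=1$. Then

$$z_n\to0,\qquad\ell(y_n)\to0,\qquad\varphi(x^{(n)})=o(s_n^4).$$

A limit point $y$ of $(y_n)$ is a unit vector in $S\cap N^\perp$. By (a), $\frac12\varphi''[y,y]=q_\varphi(0,y)\le0$. Hence $y\in N$, a contradiction. □

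We also use Richter's theorem [16] (Satz 4): given finitely many functions integrable with respect to a finite measure on a measurable space, some finite non-negative combination of Dirac measures on that space gives them the same integrals.

*Proof of Theorem 4.1.*

*Step 1: upper bounds.* Take a critical splitting with $|Lg|=1$. By (2.1) and (4.3),

$$\Phi(\mu_t)=t\,Lh+t^2\big(Q(Lg)+Rh\big)+o(t^2).$$

Moreover, $\mu_t\to\mu$ weakly, $|G(\mu_t-\mu)|/t\to1$, and $\mu_t\ge c_0\mu$ for small $t$ and some $c_0>0$. Lemma 2.1 with $\xi=Q(Lg)+Rh$ gives the upper bound for $\gamma_{\mathrm w}$.

If the splitting is flat, apply (4.4) to all triples with a small $a$. The result is flat, has the same $L$, and satisfies $\limsup_{t\downarrow0}\|\mu_t-\mu\|\le2a\|\mu\|$. The measures given by Lemma 2.1 can thus be placed in any prescribed total variation neighbourhood of $\mu$. This gives the upper bound for $\gamma$.

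*Step 2: compactness.* Let $c>\gamma_{\mathrm w}$. Choose $\nu_n\to\mu$ weakly with $v(\Phi(\nu_n))<ct_n^2$, where $t_n=|G(\nu_n-\mu)|\in(0,1]$ and $t_n\to0$. If $c>\gamma$, choose them to converge in total variation. As before, (2.7) holds for $\eta_n=(\nu_n-\mu)/t_n$. By (2.3),

$$\int\varphi_\lambda\,\mathrm d\nu_n=O(t_n^2),\qquad\lambda\in\Lambda.\tag{4.5}$$

Lemma 4.1(b), (4.2) and the Cauchy-Schwarz inequality now yield $\int_{V_i}\omega\,\mathrm d\nu_n=O(t_n)$.

For each $i\ge1$ consider the compact space

$$Z_i=\{(s,\pi,z,y):\ 0\le s\le2,\ \pi\ge0,\ z\in N_i,\ y\in T_i\cap N_i^\perp,\ \pi+|z|^2+|y|=1,\ sz+s^2y\in V_i\}.$$

Let $\rho_{i,n}$ be the image of the measure $(1+\omega/t_n)\,\nu_n|_{V_i}$ under the map

$$x\mapsto\big(s,\ t_n/s^2,\ x^N/s,\ x^\perp/s^2\big),\qquad s=\sqrt{t_n+\omega(x)}.$$

These measures have bounded masses. Using also (4.2), pass to a subsequence along which $\rho_{i,n}\to\rho_i$ weakly on $Z_i$, $t_n^{-1}\nu_n|_{V_0}\to\rho_0$ weakly on $X$, and

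$$t_n^{-1}(\nu_n(V_i)-\mu_i)\to a_i,\qquad t_n^{-1}\int_{V_i}x^N\,\mathrm d\nu_n\to b_i\in N_i.$$

We have $\pi s^2=t_n$ on the support of $\rho_{i,n}$, and $\int\pi\,\mathrm d\rho_{i,n}=\nu_n(V_i)$. Therefore

$$\pi s=0\quad\rho_i\text{-a.e.},\qquad\int\pi\,\mathrm d\rho_i=\mu_i.\tag{4.6}$$

For $\psi=g$ or $\psi=h$ put

$$\hat\psi=s^{-2}\big(\psi(sz+s^2y)-\psi(0)-s\psi'[z]\big).$$

This function extends continuously to $Z_i$, with value $\psi'[y]+\frac12\psi''[z,z]$ at $s=0$. By the definition of $\rho_{i,n}$,

$$\lim_n\int\psi\,\mathrm d\eta_n=\int\psi\,\mathrm d\rho_0+\sum_{i=1}^I\Big(a_i\psi(x_i)+\psi'[b_i]+\int\hat\psi\,\mathrm d\rho_i\Big).\tag{4.7}$$

For $\psi=g$ the limit is a unit vector $w$. For $\psi=h$ it belongs to $K$, by (2.7).

*Step 3: the cost of the limit.* Let $\psi=\varphi_\lambda$ with $\lambda\in\Lambda$. Then

$$t_n^{-2}\int_{V_i}\psi\,\mathrm d\nu_n=\int\frac{\psi(sz+s^2y)}{\pi s^4}\,\mathrm d\rho_{i,n}.$$

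Extend the integrand by $+\infty$ to $\{\pi s=0\}$, and let $J_\psi\ge0$ be its lower semicontinuous envelope on $Z_i$. The lower limit of these integrals is at least $\int J_\psi\,\mathrm d\rho_i$, which is therefore finite by (4.5).

At points with $s=0$, Lemma 4.1(a) shows that $J_\psi\ge q_\psi/\pi$ if $\pi>0$. It also shows that $J_\varphi=\infty$ if $\varphi'[y]>0$, or if $\pi=0$ and $q_\varphi>0$. Together with (4.6), this implies that $\rho_i$ is carried by the three disjoint sets

$$\begin{aligned}Z_i^1&=\{s=0,\ \pi>0,\ \varphi'[y]=0\},\\ Z_i^2&=\{s=0,\ \pi=0,\ \varphi'[y]=0,\ q_\varphi=0\},\\ Z_i^3&=\{s>0,\ \pi=0\}.\end{aligned}$$

By the same lemma, $q_{\varphi_\lambda}\ge0$ on $Z_i^1$ and $q_{\varphi_\lambda}=0$ on $Z_i^2$ for all $\lambda\in\Lambda$. The quantity

$$P(\lambda)=\sum_i\int_{Z_i^1}\frac{q_{\varphi_\lambda}}\pi\,\mathrm d\rho_i$$

is finite on $\Lambda$, and (2.7) gives

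$$\lambda\cdot Q(w)+P(\lambda)\le c,\qquad\lambda\in\Lambda_U.\tag{4.8}$$

If $\nu_n\to\mu$ in total variation, then

$$\int\pi(1-\pi)\,\mathrm d\rho_{i,n}\le\nu_n(V_i\setminus\{x_i\})\to0.$$

In that case $\pi=1$, and so $z=y=0$, almost everywhere on $Z_i^1$. Hence $P\equiv0$.

*Step 4: construction of a splitting.* Fix $\varepsilon\in(0,\frac12)$. Partition $X$ and the sets $Z_i^j$ into finitely many Borel cells on which $g$, respectively $\hat g$, oscillates by at most $\varepsilon$. On each cell, use Richter's theorem to replace $\rho_0$ or $\rho_i$ by a finitely supported measure of the same mass. For $\rho_0$ we preserve the integral of $h$. For $\rho_i$ we preserve the integrals of $\hat h$, of $\pi$ and, on $Z_i^1$, of the functions $q_{\varphi_\lambda}/\pi$, $\lambda\in\Lambda$. The latter span a finite-dimensional space of integrable functions.

The replacement leaves $P$, (4.6) and the value of (4.7) for $h$ unchanged. It changes the value of (4.7) for $g$ by $O(\varepsilon)$. We now realise the right-hand side of (4.7) as $L\psi$.

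* An atom of mass $p$ in $Z_i^1$ gives the triple $(p\pi,z/\sqrt\pi,y/\pi)$. It contributes $p\hat\psi$ to $L\psi$ and $p\,q_{\varphi_\lambda}/\pi$ to $R\varphi_\lambda$. By (4.6), the weights of these triples sum to $\mu_i$. Apply (4.4) to them with $a=1-\varepsilon$, which leaves the weight $\varepsilon\mu_i$ unused.
* An atom of mass $p$ in $Z_i^2$ gives the triple $(p,z,y)$. It contributes $p\hat\psi$ to $L\psi$ and nothing to $R\varphi_\lambda$.
* An atom of mass $p$ in $Z_i^3$ gives the measure $ps^{-2}(\delta_{sz+s^2y}-\delta_0)$, which we include in $\zeta$, and the vector $-pz/s\in N_i$, which we add to $b_i$.
* The resulting vector $b_i\in N_i$ gives the triple $(1,0,b_i)$. It contributes $\psi'[b_i]$ to $L\psi$ and nothing to $R\varphi_\lambda$.
* The measures $\rho_0$ and $a_i\delta_{x_i}$ are included in $\zeta$.

Using (4.4), make the weights of the triples of the second and fourth kinds so small that the total weight at $x_i$ is less than $\mu_i$. We obtain a critical splitting with

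$$|Lg-w|=O(\varepsilon),\qquad R\varphi_\lambda=P(\lambda)/(1-\varepsilon).$$

It is flat if $\nu_n\to\mu$ in total variation. By (4.8) and compactness of $\Lambda_U$,

$$\max_{\lambda\in\Lambda_U}\big[\lambda\cdot Q(Lg)+R\varphi_\lambda\big]\le c+O(\varepsilon).$$

Rescale so that $|Lg|=1$ and let $\varepsilon\downarrow0$. Since $c>\gamma_{\mathrm w}$, respectively $c>\gamma$, was arbitrary, both formulas follow. □

On an interval the triples can be eliminated.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, let $X$ be a compact interval with affine local coordinates. Consider the regular case with $\Lambda_U=\{\lambda\}$, and put $\varphi=\varphi_\lambda$. Let $L$ range over the functionals*

$$L\psi=\int\psi\,\mathrm d\zeta+\sum_i\big(b_i\psi'(x_i)+\tfrac12c_i\psi''(x_i)\big)$$

*with $Lh\in K$ and $|Lg|=1$. Here $\zeta\in\mathcal R$ is finitely supported and $c_i\ge0$; at an endpoint of $X$, $c_i=0$ and $b_i$ does not point outwards. Put*

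$$\Sigma=\sum_i\frac1{\mu_i}\Big(\frac{\varphi''(x_i)}2\,b_i^2+\frac{\varphi^{(4)}(x_i)}{24}\,c_i^2\Big).$$

*Then $\gamma_{\mathrm w}=\inf\,[\lambda\cdot Q(Lg)+\Sigma]$ and $\gamma=\inf\{\lambda\cdot Q(Lg):\Sigma=0\}$.*

*Proof.* Splittings give exactly these functionals, with $b_i=\sum\pi y$ and $c_i=\sum\pi z^2$. Criticality implies $L\varphi\le0$, and every term of $L\varphi$ is non-negative. Hence $\zeta$ is carried by $\{\varphi=0\}$, all $y$ vanish where $\varphi'(x_i)\ne0$, and all $z$ vanish where $\varphi''(x_i)\neq0$.

At an interior support point, $\varphi''=0$ forces $\varphi'''=0$ and $\varphi^{(4)}\ge0$. So the mixed term of $q_\varphi$ always vanishes, and the other two terms are non-negative. The Cauchy-Schwarz inequality gives $R\varphi\ge\Sigma$. A single triple of weight $a\mu_i$ at each $x_i$, with $0<a<1$, gives $R\varphi=\Sigma/a$. It remains to apply Theorem 4.1. □

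If $\varphi$ has finitely many zeros, Corollary 4.2 reduces both questions to the sign of a quadratic form on a finite-dimensional polyhedral cone.

**Example 4.1.** *($D$-optimal design with fixed variance)* Consider heteroscedastic straight line regression on $X=[-2,2]$, with $f(x)=\sqrt{\kappa(x)}\,(1,x)$ and

$$\kappa(x)=\frac{3+x^2-2\varphi(x)}{2(1+x^2)},\qquad\varphi(x)=\theta(x^2-1)^p,\quad p\in\{2,4\},\quad0<\theta\le3^{-p}.$$

Minimise $-\log\det M(\nu)$ subject to $\nu(X)=1$ and $\int x^2\mathrm d\nu-(\int x\,\mathrm d\nu)^2=1$.

For $\mu=\frac12(\delta_{-1}+\delta_1)$ the information matrix is the identity, and $h=(\varphi-\frac12(3+x^2),\,1,\,x^2)$. Every $\varphi_\lambda$ with $\lambda\in\Lambda$ vanishes at $x=1$ together with its derivative. Hence $\Lambda$ is the ray through $\lambda=(1,\frac32,\frac12)$, for which $\varphi_\lambda=\varphi$. In particular, $\mu$ is regular and satisfies (1.2).

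The critical functionals with $c_i=0$ are

$$L\psi=a\big(\psi(1)-\psi(-1)\big)+b\big(\psi'(1)+\psi'(-1)\big),$$

and for $p=2$ there are no others. They annihilate even functions. Since $\kappa(1)=1$ and $\kappa'(1)=-\frac12$, we have $L(x\kappa)=2a+b$ and $Lx=2a+2b$. Therefore

$$\lambda\cdot Q(Lg)=(2a+b)^2-\tfrac12(2a+2b)^2=2a^2-b^2.$$

For $p=2$ we have $\Sigma=16\theta b^2$. Thus $\mu$ is a local optimum in total variation for every $\theta$. In the weak topology it is a local optimum for $\theta>\frac1{16}$ and is not one for $\theta<\frac1{16}$.

For $p=4$ we have $\Sigma=0$ for all $a$ and $b$, so $\mu$ is not a local optimum even in total variation. The classical critical cone corresponds to $b=0$, and the second variation is positive on it. By Example 3.1 and Theorem 3.2 in the general case, $\mu$ is locally optimal on every finite subset of $X$ that contains $\pm1$.

**Example 4.2.** *(Degenerate sensitivity function)* On probability measures on $[-1,1]$, consider $\mu=\delta_0$ and

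$$\Psi(\nu)=\int x^p\,\mathrm d\nu+\alpha\Big(\int x\,\mathrm d\nu\Big)^2+\beta\Big(\int x^2\,\mathrm d\nu\Big)^2,\qquad p\in\{4,6\}.$$

Take $g=(1,x,x^2,x^p)$. Here $\varphi=x^p$, the critical functionals are $L\psi=b\psi'(0)+\frac12c\psi''(0)$ with $c\ge0$, and $\lambda\cdot Q(Lg)=\alpha b^2+\beta c^2$.

For $p=4$ we have $\Sigma=c^2$. Hence $\gamma>0$ if and only if $\alpha>0$, while $\gamma_{\mathrm w}>0$ if and only if $\alpha>0$ and $\beta>-1$. For $p=6$ we have $\Sigma=0$, and each constant is positive if and only if $\alpha>0$ and $\beta>0$. So neither the second derivatives in $L$ nor the fourth derivatives in $R$ can be dispensed with.

The measure $\frac12(\delta_{-s}+\delta_s)$ lies at bounded Lipschitz distance of order $s$ from $\mu$, and its criterion value is $O(s^4)$. None of these minima has quadratic growth in the norm used in [19].
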